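# UP TO AFFINE ISOMORPHISM, EVERY RATIONAL POLYTOPE IS THE TIGHT FACE OF A TREK-IDENTIFICATION PROGRAM WITH THREE TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identifiability test of Sturma and Drton rests on a program that routes two commodities, one of them restricted to a subgraph, to target sets $Z$ and $P$ under unit node capacities. The fractional routings that serve every target in full form its *tight face*. A recent eight-node example has a half-integral point on this face and no integer point. We determine how far this failure goes. For any fixed $|Z|,|P|\ge1$ with $|Z|+|P|\ge3$, every rational polytope in the unit cube is, up to a scale factor, a bijective coordinate projection of the tight face of an acyclic instance. The size of the instance is linear in the binary description of the polytope. The threshold is exact: the denominator needed to reach a nonempty tight face on $n$ nodes is, in the worst case, $1$ if a target set is empty, $2$ if $|Z|=|P|=1$, and $2^{\Theta(n)}$ otherwise. The representation theorem also holds for the two-layer programs of acyclic causal models, with $|Z|=1$ and $|P|=2$. If directed cycles are allowed, it holds for ordinary two-commodity flow with unit capacities and demands $1$ and $2$; the reductions of Itai, of De Loera and Onn, and of Ding, Kyng and Zhang use capacities and demands that grow with the input. We also prove that no counterexample to integrality has fewer than eight nodes.

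## 1. Introduction

1.1. **The program and its tight face.** The latent-subgraph criterion of Sturma and Drton [1] certifies that effects in a linear causal model can be recovered from the observed covariance matrix. A certificate is a family of disjoint paths from allowed sources to two target sets $Z$ and $P$, where the paths to $Z$ must stay in a given subgraph. Such a family exists exactly when a linear program, recalled in Section 2, has an integer point of value $|Z|+|P|$. Conjecture 4.3 of [1] asserted that a fractional point of that value is enough.

The conjecture was refuted in [2] by an instance with eight nodes and $|Z|=|P|=1$, in which the value is attained half-integrally. That paper also reports an optimum with denominator $4$, but for an instance whose tight face is empty. Its results therefore leave room for a weaker conjecture: that a nonempty tight face contains a point of small denominator, at least when there are few targets. They also leave open whether eight nodes are necessary in general, and what happens on the instances that come from causal models [2, Section 6].

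1.2. **Earlier work on two-commodity flow.** Itai [3] reduced linear programming to directed two-commodity flow. De Loera and Onn [4] represented every rational polytope in standard form, together with its integer points, as a bipartite two-commodity transportation polytope. For polynomially bounded programs, Ding, Kyng and Zhang [5] gave a reduction of nearly linear size with polynomially bounded capacities, which also handles approximate solutions. These three results are the closest to ours. Hirai and Koichi [6] prove unbounded fractionality for classes of directed multiflow maximisation problems. Debgupta, Skutella and Warode [7] give conditions on a network under which fractional feasibility implies integral feasibility.

In [3, 4, 5] the capacities and demands grow with the input. Parallel arcs would make the capacities equal to one, and rescaling would make the demands small, but neither operation achieves both. With three targets, the program of [1] has unit capacities and only three units of flow, so a different construction is needed.

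1.3. **Results.** Call $(a,b)=(|Z|,|P|)$ the *type* of an instance. We prove:

- if $a,b\ge1$ and $a+b\ge3$, then every rational polytope in the unit cube with a description of size $L$ is, after scaling, a bijective coordinate projection of the tight face of an acyclic instance of type $(a,b)$ and size $O(L+a+b)$ (Theorem 3.6);
- this fails for all other types, since a nonempty tight face of type $(1,1)$ contains a half-integral point, and one with $ab=0$ contains an integer point (Theorem 4.1);
- for each fixed type covered by Theorem 3.6, the worst denominator needed on $n$ nodes is $2^{\Theta(n)}$ (Theorem 4.2);
- the conjecture of [1] holds for every instance with at most seven nodes (Theorem 4.3).

Section 5 gives three variants of the main theorem. With directed cycles and a projection that need not be injective, the integer points of the polytope can be reproduced as well (Theorem 5.1). With directed cycles, the subgraph restriction can be dropped, which gives the result for ordinary two-commodity flow with unit capacities and demands $1$ and $2$ (Theorem 5.2). Finally, type $(1,2)$ is realised by programs that the criterion produces from acyclic models (Theorem 5.3).

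1.4. **What is borrowed, and what is not claimed.** Representation by coordinate projection follows [4], except that we allow a scale factor. Removing large coefficients by binary expansion is standard [3, 4, 5]. Letting one commodity choose values while the other checks them goes back to Even, Itai and Shamir [8]. The rounding argument for Theorem 4.1 is elementary and may be folklore. The main new step is the construction in Sections 3.3 and 3.4, which stores and constrains arbitrarily many numbers using three units of flow.

Our results concern exact feasibility, and we give no error analysis like that of [5]. The statistical conclusions of [1] are unaffected.

## 2. The linear program

An *instance* consists of a directed graph $G=(V,D)$, a subgraph $G_1=(V,D_1)$, disjoint target sets $Z,P\subseteq V$, and a set $Y\subseteq V$ of allowed sources. It is *acyclic* if $G$ is. Add nodes $s,t$, an arc $s\to y$ for each $y\in Y$, and an arc $w\to t$ for each $w\in Z\cup P$. For a vector $g$ on the arcs, the *load* $g(v)$ is the sum of $g$ over the arcs entering $v$. The program of [1, Section 4.1] maximises
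$$\sum_{z\in Z}f^1_{zt}+\sum_{p\in P}f_{pt}$$
subject to the following constraints:

- (i) $f\ge0$ and $f^1\ge0$;
- (ii) each of $f,f^1$ is conserved, with load at most $1$, at every $v\in V$;
- (iii) $f^1$ vanishes on $D\setminus D_1$ and on the arcs $p\to t$ with $p\in P$;
- (iv) $f(v)+f^1(v)\le1$ for every $v\in V$.

Each term of the objective is at most $1$. The *tight face* $F$ consists of the feasible points at which all terms equal $1$. It contains an integer point exactly when there are disjoint paths from $Y$ to all targets, those ending in $Z$ lying in $G_1$ [1, Theorem 4.1].

Throughout the paper,
$$Q=\{x\in[0,1]^d: Ax\le\mathbf c\},$$
where $d\ge1$ and $A,\mathbf c$ are integral. The *size* $L$ is the sum of $d$, the number of rows, and the number of binary digits in the nonzero entries of $A$ and $\mathbf c$. Every rational polytope has this form after a translation and a scaling. We allow $Q=\emptyset$.

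**Definition 2.1.** A polytope $R$ *represents $Q$ at scale $\delta>0$* if the projection onto some $d$ of its coordinates is a bijection from $R$ to $\delta Q$.

In that case $R$ and $Q$ are affinely isomorphic.

## 3. The construction

3.1. **Equations with three terms suffice.** For variables $x_i\in[0,1]$, a *literal* is $x_i$ or $\bar x_i=1-x_i$. A *ternary system* is a list of equations
$$\ell_1+\ell_2+\ell_3=1$$
in literals, with repetitions allowed. The equation $x+x+\bar x=1$ forces $x=0$. We always include one such variable, so that $0$ and $1$ are literals. An addition $\ell=\ell'+\ell''$ is the ternary equation $\bar\ell+\ell'+\ell''=1$.

**Lemma 3.1.** *There is a ternary system with $O(L)$ variables and equations whose solution set represents $Q$ at scale $1$.*

*Proof.* The average of literals $\ell,\ell'$ is the new variable $u''$ defined by $\ell=u+u$, $\ell'=u'+u'$ and $u''=u+u'$. The three new variables are uniquely determined and lie in $[0,1]$.

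Write a row of $Ax\le\mathbf c$ as $U\le W$, where each side is a nonempty sum of terms $2^h\ell$ obtained by binary expansion. Let $\nu$ be the number of terms and $K$ the largest exponent, and put $K'=K+\lceil\log_2\nu\rceil$.

For $h=0,\dots,K'-1$, treat each side as follows. Pair its terms of exponent $h$, adding $2^h\cdot0$ if their number is odd. Replace each pair by $2^{h+1}$ times the average of its literals. A round never increases the number of terms. From $h=K$ on, it halves that number, rounding up. So at the end $U=2^{K'}u$ and $W=2^{K'}w$ for literals $u,w$. Replace the row by $w=u+\xi$ with a new variable $\xi\in[0,1]$.

The new variables have a solution exactly when the row holds, and the solution is unique. Apart from at most one average per side and round, each average removes a term. Hence at most $\nu+2K'$ averages are used, and the total over all rows is $O(L)$. □

3.2. **One commodity can check the other.** A *network* is an acyclic directed multigraph with $b$ sources and $b$ sinks, all distinct. We call its arcs *lanes*. A *flow* $g$ is a nonnegative vector on the lanes such that each source emits $1$, each sink receives $1$, and every other node conserves flow with load at most $1$.

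A *test* is a list $e_1,\dots,e_m$ of lanes, with repetitions allowed, together with a *rank* $r$, where $(m,r)\in\{(2,1),(3,1),(3,2)\}$. A flow *passes* the test if
$$g(e_1)+\dots+g(e_m)\le m-r.$$
A *tested network* $N$ is a network with tests $T_1,\dots,T_\tau$, $\tau\ge1$. Write $\Phi(N)$ for the set of flows that pass all tests. We use two properties.

- $N$ is *rigid* if every test holds with equality throughout $\Phi(N)$.
- $N$ is *ordered* if, for $i<j$, no directed path, even a trivial one, leads from the head of a lane of $T_j$ to the tail of a lane of $T_i$.

**Lemma 3.2.** *Let $N$ be rigid, with $b$ sources and all ranks at most $a\in\{1,2\}$. There is an instance of type $(a,b)$, of size linear in the number of lanes and tests, whose tight face maps bijectively to $\Phi(N)$ by a coordinate projection. Integer points correspond to integer flows. If $N$ is ordered, the instance is acyclic.*

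*Proof.* Subdivide each lane by one node, called a *probe*, for each of its occurrences in a test. Place the probes in the order of the tests, and let $u_{j,1},\dots,u_{j,m}$ be those of $T_j$. Insert two more nodes immediately before each probe, and one immediately before the head of each lane. These remove parallel arcs and will be used in Section 5.3. The arcs of the subdivided lanes form $D\setminus D_1$.

Add *gates* $c_{j,i}$ for $0\le j\le\tau$ and $1\le i\le a$. For a test $T_j$ with parameters $(m,r)$, put the following arcs in $D_1$:
$$c_{j-1,i}\to u_{j,l}\to c_{j,i}\quad(i\le r,\ \ i\le l\le m-r+i),\qquad c_{j-1,i}\to c_{j,i}\quad(i>r).$$
Let $Y$ consist of the sources of $N$ and the gates $c_{0,i}$. Let $Z$ consist of the gates $c_{\tau,i}$, and $P$ of the sinks of $N$.

Take $(f,f^1)\in F$. The flow $f^1$ has value $a$ and stays in $D_1$, so it crosses each row of $a$ gates and saturates every gate. Every arc of $D_1$ meets a gate, so $f$ vanishes on $D_1$. Thus $f$ is given by a flow $g$ of $N$. Since $f^1$ sends $r$ units through the probes of $T_j$, constraint (iv) gives $\sum_l(1-g(e_l))\ge r$. Hence $g\in\Phi(N)$.

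By rigidity this inequality is an equality, so $f^1(u_{j,l})=1-g(e_l)$ for each $l$. These loads determine $f^1$. For $r=1$, the route through $u_{j,l}$ carries $1-g(e_l)$. For $r=2$, the routes with $(i,l)=(1,1),(1,2),(2,2),(2,3)$ carry
$$1-g(e_1),\qquad g(e_1),\qquad g(e_3),\qquad 1-g(e_3).$$
Direct arcs between gates carry $1$. Conversely, for any $g\in\Phi(N)$ these formulas define a point of $F$, because all tests hold with equality. That point is integral exactly when $g$ is.

Suppose $N$ is ordered. For a node $w$ of the subdivided network, let $\varphi(w)$ be the largest $j$ such that a probe of $T_j$ equals $w$ or reaches it along lanes. Put $\varphi(w)=0$ if there is no such $j$. Then $\varphi(u_{j,l})=j$. Set $\varphi(c_{j,i})=j+\frac12$. The function $\varphi$ never decreases along a lane and increases along each arc of $D_1$. A directed cycle would therefore lie in $N$, which is impossible. □

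3.3. **A small capacity can be simulated.** In this subsection and the next, $(a,b)$ is $(2,1)$ or $(1,2)$. For type $(2,1)$ every test bounds a sum of three lanes by $1$. For type $(1,2)$ every test bounds a sum of two lanes by $1$. So all ranks equal $a$. We use the same symbol for a lane and its value, and a coefficient in a test means that the lane is repeated.

We build networks in *steps*. Initially one lane is *open* at each source. A *split* ends an open lane at a new node and opens several lanes from that node. A *merge* ends several open lanes at a new node and opens one. An *idle* step does nothing. At the end, $b$ lanes are open and each is led to its own sink.

Each step carries at most one test, which may use only lanes that are open just before or just after that step. Unless stated otherwise, a test has its own idle step. Tests are numbered in the order of their steps.

Such a network is ordered. Indeed, a lane of $T_j$ ends no earlier than the step of $T_j$, a lane of $T_i$ starts no later than the step of $T_i$, and all lanes lead from earlier to later steps.

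An *assignment* for a sequence of steps gives the lanes values in $[0,1]$, gives the initial lanes the value $1$, conserves flow, and passes the tests. The open lanes always sum to $b$. Fix an odd integer $k\ge3$ and put $\delta=2^{-k}$.

**Lemma 3.3 (preparation).** *There is a sequence of $O(k)$ steps after which the open lanes are a lane $\sigma$ and a register. The register is one lane $\mu$ if $b=1$, and two lanes $B,S$ if $b=2$. Every assignment satisfies*
$$\theta:=(a+1)\sigma-1\le\delta.$$
*Exactly one assignment has $\theta=\delta$. In it all tests are tight, and $B=1$ if $b=2$.*

*Proof.* *Type $(2,1)$.* Split the initial lane into $B_0,\varepsilon_0$ and test $3\varepsilon_0\le1$. For $j=1,\dots,k$, do the following.

1. Split $\varepsilon_{j-1}$ into $\varepsilon_j$ and a remainder.
2. Test $B_{j-1}+2\varepsilon_j\le1$.
3. Merge the remainder with $B_{j-1}$ to form $B_j$.

Then split $B_k$ into $\beta,\mu$, test $3\beta\le1$, and merge $\beta$ with $\varepsilon_k$ to form $\sigma$.

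Since $B_{j-1}=1-\varepsilon_{j-1}$, round $j$ enforces $2\varepsilon_j\le\varepsilon_{j-1}$. Hence $\theta\le3\varepsilon_k\le\delta$. Equality holds exactly when $\beta=1/3$ and $\varepsilon_j=2^{-j}/3$ for all $j$. These values determine the other lanes and give an assignment, with $\mu=(2-\delta)/3$.

*Type $(1,2)$.* Split the first initial lane into $B_0$ and a remainder, and the second into $C_0$ and a remainder. Merge the remainders into $\varepsilon_0$ and test $2\varepsilon_0\le1$. For $j=1,\dots,k$, do the following.

1. Split $\varepsilon_{j-1}$ into $\varepsilon_j$ and two remainders.
2. Test $B_{j-1}+\varepsilon_j\le1$ and $C_{j-1}+\varepsilon_j\le1$.
3. Merge one remainder with $B_{j-1}$ and the other with $C_{j-1}$, forming $B_j$ and $C_j$.

In round $k$ omit the second remainder, so that $C_k$ is the lane $C_{k-1}$. Put $B=B_k$, split $C_k$ into $\beta,S$, test $2\beta\le1$, and merge $\beta$ with $\varepsilon_k$ to form $\sigma$.

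Since $B_{j-1}+C_{j-1}=2-\varepsilon_{j-1}$, the tests of round $j$ add up to $2\varepsilon_j\le\varepsilon_{j-1}$. Hence $\theta\le2\varepsilon_k\le\delta$. Equality holds exactly when all tests are tight, that is, when
$$\beta=\tfrac12,\qquad\varepsilon_j=2^{-j-1},\qquad B_{j-1}=C_{j-1}=1-\varepsilon_j.$$
The remainders must then be $1/4$ at the start, $\varepsilon_j/2$ in round $j<k$, and $\varepsilon_k$ in round $k$. This is an assignment, with $B=1$ and $S=(1-\delta)/2$. □

From now on $\sigma$ and $\theta$ denote these two values, even after the lane $\sigma$ has ended. The register will always have total value $b-\sigma$.

**Lemma 3.4 (comparison).** *Let $w,w'$ be open lanes outside the register, possibly the same lane. There is a sequence of $O(1)$ steps that replaces the register, leaves the other lanes open, and has the following properties.*

1. *Every assignment satisfies $w+w'\le\theta$.*
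2. *Suppose an assignment for the earlier steps has $w+w'=\theta=\delta$, and $B\ge1-\delta$ if $b=2$. Then it extends uniquely. The new tests are tight, and if $b=2$ the new register again has $B\ge1-\delta$.*

*Proof.* *Type $(2,1)$.* Split $\mu$ into $\rho,\rho'$, and then merge these into the new register $\mu'$. Attach to the split and the merge, respectively, the tests
$$\mu+\rho+w\le1,\qquad\rho'+\mu'+w'\le1.$$
Their sum is $3(1-\sigma)+w+w'\le2$, which is (1).

In the situation of (2) both tests must be tight. So $\rho=\sigma-w$ and $\rho'=\sigma-w'$. These values sum to $2\sigma-\theta=1-\sigma$, as required. They are nonnegative because $\sigma>1/3>\delta$.

*Type $(1,2)$.* Split $B$ into $S'$ and a remainder, merge the remainder with $S$ to form $B'$, and test
$$B'+w\le1.$$
Split $B'$ into $S''$ and a remainder, and test
$$S'+S''\le1.$$
Merge this remainder with $S'$ to form $B''$, and test
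$$B''+w'\le1.$$
The new register is $(B'',S'')$. Since $B'+S'=B''+S''=2-\sigma$, the tests add up to $2(2-\sigma)+w+w'\le3$, which is (1).

In the situation of (2) all three tests must be tight. This forces
$$B'=1-w,\qquad S'=1-\sigma+w,\qquad B''=1-w',\qquad S''=1-\sigma+w'.$$
As $\sigma=(1+\delta)/2$, these values do satisfy $S'+S''=1$. The lanes $B,B',B''$ lie in $[1-\delta,1]$, and $S',S''$ lie in $[0,(1+\delta)/2]$. So the remainders $B-S'$ and $B'-S''$ lie between $(1-3\delta)/2>0$ and $1$. Thus the forced values form an assignment. □

We call this operation *comparing $w$ with $w'$*.

3.4. **Every ternary system can be stored and checked.**

**Proposition 3.5.** *Consider a ternary system with $n$ variables and $n'$ equations. There is an ordered, rigid tested network $N$ with $b$ sources, ranks $a$ and size $O(n+n')$ such that $\Phi(N)$ represents the solution set at a scale $\delta=2^{-k}$ with $2^k=O(n+n')$.*

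*Proof.* Let $k\ge3$ be the least odd integer with $2^k\ge3n+9n'$, and put
$$M=\frac{2(2^k+1)}{a+1}.$$
This is an integer because $k$ is odd, and $M\ge2n+6n'$. After the preparation, perform four groups of steps.

1. Split $\sigma$ into $w_1,\dots,w_M$, and compare each $w_i$ with itself.
2. For each variable $x_i$, merge two unused $w$-lanes and split the result into lanes $[x_i]$ and $[\bar x_i]$.
3. For each equation $\ell_1+\ell_2+\ell_3=1$, merge two unused $w$-lanes and split the result into $\alpha_1,\alpha_2,\alpha_3$. Merge four more and split the result into $\gamma_1,\gamma_2,\gamma_3$. For $l=1,2,3$, compare $[\ell_l]$ with $\gamma_l$, and $[\bar\ell_l]$ with $\alpha_l$.
4. Merge all open lanes outside the register. If $b=1$, merge the result with the register. If $b=2$, split it into two lanes and merge these with $B$ and $S$, respectively. Lead the open lanes to the sinks.

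The network is ordered and has size $O(n+n')$.

Take a flow in $\Phi(N)$. Group 1 gives $2w_i\le\theta$ for every $i$, so $2\sigma\le M\theta$. Substituting $\sigma=(1+\theta)/(a+1)$ gives
$$1+\theta\le(2^k+1)\theta,$$
that is, $\theta\ge\delta$. Lemma 3.3 gives the opposite inequality. Therefore $\theta=\delta$ and every $w_i$ equals $\delta/2$.

Define $x_i=[x_i]/\delta$. Then $x_i\in[0,1]$ and $[\ell]=\delta\ell$ for every literal. For each equation, the six comparisons give
$$[\ell_l]+\gamma_l\le\delta,\qquad[\bar\ell_l]+\alpha_l\le\delta\qquad(l=1,2,3).$$
The left sides sum to $3\delta+2\delta+\delta=6\delta$, so all six are equalities. Hence
$$\alpha_l=\delta\ell_l,\qquad\gamma_l=\delta(1-\ell_l).\tag{1}$$
Since $\alpha_1+\alpha_2+\alpha_3=\delta$, the equation $\ell_1+\ell_2+\ell_3=1$ holds.

Conversely, let $x$ solve the system. A flow that yields $x$ must use the unique preparation with $\theta=\delta$, the values $w_i=\delta/2$ and $[\ell]=\delta\ell$, and the values (1). These values conserve flow in groups 1–3 and lie in $[0,1]$. Every compared pair sums to $\delta$, so Lemma 3.4(2) extends them uniquely through each comparison in turn.

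In group 4 the first merge carries $\sigma$. If $b=1$, the last lane then carries $1$. If $b=2$, the split must be into $1-B$ and $1-S$; these lie in $[0,1]$ and sum to $\sigma$. So exactly one flow in $\Phi(N)$ yields $x$. All tests are tight in it, which proves rigidity. □

3.5. **The tight face is universal.**

**Theorem 3.6.** *Let $a,b\ge1$ and $a+b\ge3$. From a description of $Q$ of size $L$ one can construct, in time polynomial in $L+a+b$, an acyclic instance of type $(a,b)$ with $O(L+a+b)$ nodes and arcs whose tight face represents $Q$ at a scale $\delta=2^{-k}$, where $k$ is a positive integer and $2^k=O(L)$.*

*Proof.* For types $(2,1)$ and $(1,2)$, apply Lemma 3.1, Proposition 3.5 and Lemma 3.2 in turn. Every other type in the statement is reached from one of these by adding isolated arcs of $D_1$, each from a new allowed source to a new target. On the tight face the flow on each added component is forced. □

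In particular, $F$ is nonempty exactly when $Q$ is. With three targets, deciding whether the relaxation attains $|Z|+|P|$ is therefore as hard as deciding an arbitrary system of linear inequalities on the unit cube, with only linear growth in size.

**Remark 3.7 (why the construction works).** The stored numbers have size at most $\delta$, so unit capacities cannot constrain them directly. The register fills the unused capacity at the probes and leaves room $\theta$ for the two lanes being compared. This room grows with the amount $\sigma$ in storage. The preparation bounds it from above, and the requirement that all of $\sigma$ fit into $M$ lanes bounds it from below. The choice of $M$ makes the two bounds agree.

## 4. Sharpness

4.1. **Two targets are not enough.**

**Theorem 4.1.** *A nonempty tight face contains an integer point if $ab=0$, and a half-integral point if $a=b=1$. In particular, Theorem 3.6 fails for these types.*

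*Proof.* If $ab=0$, set a commodity without targets to zero. What remains is a single-commodity flow problem with integer node capacities.

Let $a=b=1$ and $(f,f^1)\in F$. Each $g\in\{f,f^1\}$ is an $s$–$t$ flow of value $1$. Define a capacity $\kappa_g(v)$ to be $g(v)$ if this load is $0$ or $1$, and $1/2$ otherwise.

A subset of $V$ that meets all $s$–$t$ paths in the support of $g$ has total load at least $1$. It therefore contains a node of load $1$ or two nodes of positive load, so its capacity is at least $1$. Apply the integral max-flow min-cut theorem to $2\kappa_g$. This gives a half-integral flow of value $1$ within the support of $g$ and the capacities $\kappa_g$.

If one commodity has load $1$ at a node, the other has load $0$ there. Hence $\kappa_f+\kappa_{f^1}\le1$, and the two new flows form a point of $F$.

For the last assertion take $Q=\{1/3\}$. A tight face representing it at scale $2^{-k}$ would be a single point that is not half-integral. □

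4.2. **The denominators are exponential.** For an instance with $F\ne\emptyset$, its *denominator* is the least integer $q\ge1$ such that $qF$ contains an integer point. Let $\Delta_{a,b}(n)$ be the largest denominator among instances of type $(a,b)$ with at most $n$ nodes.

**Theorem 4.2.** *For fixed $(a,b)$ and all sufficiently large $n$,*
$$\Delta_{a,b}(n)=\begin{cases}1&\text{if }ab=0,\\2&\text{if }a=b=1,\\2^{\Theta(n)}&\text{otherwise.}\end{cases}$$
*In the last case, every integer $q\ge2$ divides the denominator of an acyclic instance with $O(\log q)$ nodes whose tight face is a single point.*

*Proof.* The first two cases follow from Theorem 4.1 and the eight-node counterexample [2, Theorem 3.3].

In the last case, apply Theorem 3.6 to $Q=\{1/q\}$, which has size $O(\log q)$. The unique point of $F$ has a coordinate $1/(2^kq)$. This proves the final assertion and the lower bound.

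For the upper bound, write $F$ as the nonnegative solutions of a system of equations. Delete the variables set to zero by (iii), add slack variables to (iv), and omit the load bounds in (ii), which follow from (iv). There are at most $2n$ conservation equations, $n$ capacity equations and $n$ target equations. Each column has at most three nonzero entries, all $\pm1$. By Hadamard's inequality every square submatrix has determinant at most $(\sqrt3)^{4n}=9^n$ in absolute value. By Cramer's rule, each vertex of $F$ has a common denominator at most $9^n$. □

4.3. **Eight nodes are necessary.** The enumeration in [2, Section 5.1] covers half-integral examples of type $(1,1)$. The following proof covers all instances.

**Theorem 4.3.** *If $|V|\le7$ and $F\ne\emptyset$, then $F$ contains an integer point.*

*Proof.* Take a counterexample with the fewest nodes, and suppose $|V|\le7$. Decompose a point of $F$ into weighted paths, discarding cycles. Shorten each path so that its first node is its only node in $Y$. Each target is saturated by the paths ending there, so no other path meets it.

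If a target lay in $Y$, deleting it would give a smaller counterexample, since a trivial path serves it. Thus $Y$ is disjoint from $Z\cup P$. As $|Y|\ge a+b$, we have $a+b\le3$. Theorem 4.1 gives $a,b\ge1$.

Suppose $a+b=3$. At most one node $w$ lies outside $Y\cup Z\cup P$, so each path is a single arc or has $w$ as its only interior node. Regard the paths as edges of a bipartite multigraph between $Y$ and the targets. Their weights form a fractional matching that saturates the targets. It is a convex combination of matchings that saturate the targets. On average these matchings use $w$ at most once, so one of them uses it at most once. Its paths are disjoint, a contradiction.

Suppose $a=b=1$, with targets $z,p$. Theorem 4.1 gives paths $A_1,A_2$ to $z$ in $G_1$ and paths $B_1,B_2$ to $p$, with every node on at most two of the four. Shorten them as above. Each $A_i$ must meet each $B_j$, say at $w_{ij}$. The four nodes $w_{ij}$ and the two targets are distinct. Since $|Y|\ge2$, some $w_{ij}$ lies in $Y$. Relabel so that it is $w_{11}$. Then $A_1$ and $B_1$ both start there.

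Follow $A_2$ to $w_{21}$ and then $B_1$ to $p$. This walk must meet $A_1$, say at $e$. The walk avoids $w_{11},w_{12},z$, and $A_1$ avoids $w_{21},w_{22},p$. So $e$ is the seventh node.

The nodes $e,w_{12},w_{21}$ occur on $A_1$ or $B_1$ after the first node, so they are not in $Y$. Hence $Y=\{w_{11},w_{22}\}$, and $A_2,B_2$ start at $w_{22}$. By symmetry, the walk that follows $A_1$ to $w_{12}$ and then $B_2$ meets $A_2$ at $e$. Thus $e$ lies on $A_1$ and $A_2$, and therefore on neither $B_j$. It follows that
$$A_1=(w_{11},e,w_{12},z),\qquad A_2=(w_{22},e,w_{21},z),\qquad B_2=(w_{22},w_{12},p).$$
Now $(w_{11},e,w_{21},z)$ is a path in $G_1$ disjoint from $B_2$, a contradiction. □

## 5. Three variants of the construction

5.1. **With cycles, the integer points can be prescribed too.**

**Theorem 5.1.** *Fix $a,b\ge1$ with $a+b\ge3$. From a description of $Q$ one can construct in polynomial time an instance of type $(a,b)$, possibly with directed cycles, and a coordinate projection with the following properties. It maps $F$ onto $Q$, and it maps the integer points of $F$ onto $Q\cap\mathbb Z^d$. It need not be injective.*

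*Proof.* We first find a ternary system with these two projection properties. Each of the next three transformations adds variables in $[0,1]$ and preserves both properties.

First, turn each inequality into an equation by adding a slack $\sum_h2^h\xi_h$ with enough binary places to cover its range.

Second, write each equation as $\sum_{h=0}^K2^hE_h=0$, where each $E_h$ is a signed sum of at most $\nu$ literals. Replace it by
$$E_h+C_h=2C_{h+1}\qquad(0\le h\le K).$$
Here $C_0=C_{K+1}=0$, and every other $C_h$ is a sum of $2\nu$ new variables minus $\nu$. The new equations imply the old one by telescoping. Conversely, at a solution of the old equation the recursion gives $|C_h|\le\nu$ and $C_{K+1}=0$, so the new variables can be chosen. At an integer solution the $C_h$ are integers by downward induction, so the new variables can be chosen integral.

Third, each equation can now be written as an equality of two nonempty sums of literals. Replace it by a table of new variables, whose row sums are the literals on one side and whose column sums are those on the other. Greedy filling produces such a table whenever the totals agree, and it is integral if the margins are. Break each row and column sum into additions of two terms. All partial sums lie in $[0,1]$, so the result is a ternary system of polynomial size.

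We now build a network, using a chain of variable gadgets as in [8]. For each variable in turn, split the first unit lane into lanes $x_i,\bar x_i$ and merge them again.

For type $(2,1)$, impose for each equation the tests
$$\ell_1+\ell_2+\ell_3\le1,\qquad\bar\ell_1+\bar\ell_2+\bar\ell_3\le2.$$
Together they are equivalent to the equation, and both are then tight.

For type $(1,2)$, append two blocks for each equation. The first splits a unit lane into $\alpha_1,\alpha_2,\alpha_3$ and merges them again. The second splits the two unit lanes into $\gamma_1$ and a remainder, and $\gamma_3$ and a remainder. It merges the remainders into $\gamma_2$, splits $\gamma_2$ in two, and merges the parts with $\gamma_1$ and $\gamma_3$. The resulting lanes sum to $2$, so both carry $1$. Each $\gamma\in[0,1]^3$ with sum $2$ occurs in exactly one way. Impose the tests $\ell_l+\gamma_l\le1$ and $\bar\ell_l+\alpha_l\le1$. As in the derivation of (1), they are tight and enforce the equation.

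In both cases the network is rigid, and its passing flows correspond bijectively to the solutions of the ternary system. Every lane carries the value of a literal, so integer solutions correspond to integer flows. Apply Lemma 3.2, and pad as in Theorem 3.6. □

5.2. **Ordinary two-commodity flow needs only demands one and two.** In the ordinary problem each commodity has its own source and sink and may use every arc. Capacities bound the combined flow on each arc.

**Theorem 5.2.** *There is a directed graph with $O(L)$ arcs, possibly with cycles, whose polytope of two-commodity flows with unit capacities and demands $1$ and $2$ represents $Q$ at a scale $2^{-k}$ with $2^k=O(L)$.*

*Proof.* Take the instance of type $(1,2)$ from Theorem 3.6, with its network $N$, gates $c_j=c_{j,1}$ and function $\varphi$. Reverse all arcs of $D_1$. For now keep the unit node capacities. Let $g^1$ send one unit from $c_\tau$ to $c_0$. Let $g^2$ have supply $1$ at each source of $N$ and demand $1$ at each sink. Both may use all arcs.

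The function $\varphi$ decreases only along reversed arcs, and by $1/2$ on each. For $1\le j\le\tau$, the only arcs leaving $\{\varphi>j\}$ are those leaving $c_j$. The only arcs leaving $\{\varphi\ge j\}$ are those entering $c_{j-1}$. Both sets contain $c_\tau$ and exclude $c_0$. Hence $g^1$ saturates all gates, and $g^2$ is a flow of $N$.

One unit of $g^1$ enters the two probes of $T_j$ from $c_j$, so $g^2$ passes $T_j$. Thus $g^2\in\Phi(N)$. By rigidity, the capacities it leaves at those two probes sum to $1$. Each reversed arc must therefore carry exactly the remaining capacity of its probe. The restriction of $g^1$ to the lanes is then a circulation in an acyclic graph, so it vanishes. Conversely, these values extend any $g^2\in\Phi(N)$ to a feasible pair. The feasible pairs thus correspond bijectively to $\Phi(N)$.

Finally, replace each node by an arc from an entrance copy to an exit copy. Commodity 1 runs from the entrance of $c_\tau$ to the exit of $c_0$. For commodity 2, join a new source to the two sources of $N$, and join the two sinks to a new sink. Give every arc capacity $1$. This preserves the bijection. □

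The demands cannot be lowered to $1$ and $1$. The proof of Theorem 4.1, with arcs in place of nodes, would then give a half-integral flow whenever a flow exists.

5.3. **The programs arising from causal models are universal.** We first restate the recursion given by [1, Definition 3.4 and Theorem 3.5].

A *model* is a directed graph with observed and latent nodes. An edge is *latent* if its tail is. A *trek* consists of a left and a right directed path from a common top; it runs from the end of the left path to the end of the right path. It is latent if all its edges are. For an observed node $v$, the set $\overline{\mathrm{pa}}(v)$ consists of the observed nodes that reach $v$ by a nontrivial directed path with only latent interior nodes.

A *choice* for $v$ consists of sets $H_1,H_2$ of latent nodes and a set $Z$ of previously solved observed nodes. It must satisfy $|Z|=|H_1|+|H_2|$ and $Z\cap(\overline{\mathrm{pa}}(v)\cup\{v\})=\emptyset$. Let $R$ be the set of observed nodes having a latent trek to $Z\cup\{v\}$ whose left path avoids $H_1$ and whose right path avoids $H_2$. In particular $Z\cup\{v\}\subseteq R$. An observed node is *allowed* if it is outside $R$ and is either solved or not a descendant of a node in $R$.

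The choice *solves* $v$ if there is a system of treks from allowed nodes to all of $\overline{\mathrm{pa}}(v)\cup Z$ such that:

- the left paths are pairwise disjoint, and so are the right paths;
- all left paths, and all right paths ending in $Z$, use only latent edges.

The *program of the choice* uses the two-layer graph of [1, Section 4.2]. Each model node $w$ has copies $w,w'$ and an arc $w\to w'$. Each edge $u\to w$ gives an arc $u'\to w'$, and also $w\to u$ if it is latent. The subgraph omits exactly the primed copies of non-latent edges. The sources are the unprimed allowed nodes, and the target sets are the primed copies of $Z$ and $\overline{\mathrm{pa}}(v)$. A trek system as above gives an integer point of the tight face. (In [2, Section 6.1] the targets are listed as unprimed. Unprimed observed nodes have no incoming arcs, so the primed copies are needed for paths to encode treks.)

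**Theorem 5.3.** *For every $Q$ there is an acyclic model of size $O(L)$ with observed nodes $v,z$ and a latent node $h$, such that $|\overline{\mathrm{pa}}(v)|=2$ and the following hold.*

1. *Under the bound $|H_1|+|H_2|\le1$, the recursion solves $z$ and never solves $v$.*
2. *The sets $Z=\{z\}$, $H_1=\{h\}$, $H_2=\emptyset$ form a choice for $v$. The tight face of its program represents $Q$ at a scale $2^{-k}$ with $2^k=O(L)$.*

*Proof.* Start from the acyclic graph $G$ of type $(1,2)$ in Theorem 3.6. Let $y_1,y_2$ and $p_1,p_2$ be the sources and sinks of its network, and put $h=c_0$ and $z=c_\tau$. Declare the probes and all gates except $z$ latent, and the other nodes observed. Call the successor of a probe on its lane an *exit*. Make three additions.

- Add observed nodes $v,y_0$, edges from $p_1,p_2$ to $v$, and edges from $h$ to $y_0,y_1,y_2,v$.
- For each observed node $o$ of $G$ other than $y_1,y_2$, add a latent node $h_o$ with edges to $o$ and $v$.
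- For each exit $o$, add an observed node $q_o$ and edges $h_o\to q_o\to o$.

The model is acyclic, and $\overline{\mathrm{pa}}(v)=\{p_1,p_2\}$.

*The node $z$ is solved.* The elements of $\overline{\mathrm{pa}}(z)$ are the nodes immediately before probes on their lanes. Such a node $o$ is not an exit, so its latent treks reach no observed nodes but $o$ and $v$. The only element of $\overline{\mathrm{pa}}(o)$ is its predecessor on the lane. That predecessor is allowed under the empty choice, and its trivial trek solves $o$. All elements of $\overline{\mathrm{pa}}(z)$ are then allowed under the empty choice for $z$, and their trivial treks solve $z$.

*The tight face.* For the choice in (2), the nodes $h_o$ put every observed node except $y_0,y_1,y_2$ in $R$. The only parent of each $y_i$ is $h$, which has no parents. Hence the allowed set is exactly $\{y_0,y_1,y_2\}$.

The two-layer graph is acyclic, so flow occurs only on paths from sources to targets. The only reachable unprimed nodes are $h$ and the $y_i$. No arc of the subgraph leaves the primed copy of an observed node. So on the tight face $f^1$ sends its whole unit through $h$ and $h'$. Since $y_0'$ has no outgoing arcs, $f$ sends one unit along each of $y_1\to y_1'$ and $y_2\to y_2'$. It follows that $f^1$ starts at $y_0$.

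In the primed layer, $f^1$ can enter no observed node except $z'$, so it is confined to the copy of $D_1$. None of the added primed nodes lies on a path from $y_1'$ or $y_2'$ to a target. The remaining constraints are therefore those of the tight face of the original instance. This proves (2).

*No exit $o$ is solved.* A solving system needs a trek to $q_o$. Its top is $q_o$ or $h_o$, and it starts at $q_o$ or $v$. Either start is allowed only if $h_o\in H_1\cup H_2$. Thus $H_1\cup H_2=\{h_o\}$ and $|Z|=1$.

The trek to $Z$ is latent and starts outside $R$, so it contains $h_o$. It therefore joins two distinct children of $h_o$ other than $o$. Since $q_o\in\overline{\mathrm{pa}}(o)$, we have $q_o\notin Z$, and the trek is $q_o\leftarrow h_o\to v$. Its left path contains both possible tops of the trek to $q_o$, a contradiction.

*The node $v$ is not solved.* A solving choice needs $2+|Z|$ allowed nodes. Every other observed node shares a latent parent with $v$, and can be allowed only if that parent is in $H_1\cup H_2$. Hence $|Z|=1$, and three allowed nodes share one such parent. That parent must be $h$, and the allowed nodes are $y_0,y_1,y_2$.

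The element of $Z$ is then reachable from $h$ along latent edges and differs from $v$ and the $y_i$. So it is $z$ or an exit. Exits are never solved, so $Z=\{z\}$. A solving system would now give an integer point of the tight face in (2). There is none, because the lane $\varepsilon_0$ carries $1/2$ throughout that face. □

Since $v$ remains unsolved, an exhaustive search over the choices with $|H_1|+|H_2|\le1$ reaches this program in whatever order it proceeds. Taking $Q\ne\emptyset$ also answers the question of [2, Section 6.1]: the conjecture fails on the two-layer instances.

## 6. What remains open

6.1. **Cycles and scaling.** Theorem 3.6 gives acyclic graphs and uses the subgraph restriction. Theorem 5.2 avoids the restriction and uses cycles. We do not know whether ordinary two-commodity flow is universal on acyclic graphs with unit capacities and bounded demands. We also do not know whether Theorem 3.6 holds at scale $1$.

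6.2. **The growth rate.** Theorem 4.2 determines $\log\Delta_{a,b}(n)$ up to a constant factor. The best constant, and whether it depends on the type, are undetermined.

## 7. Verification

The proofs above are not machine-checked, and none relies on a computation. They use flow decomposition, the integral max-flow min-cut theorem, integrality of the bipartite matching polytope, and elementary determinant bounds. The only result taken from [2] is its eight-node counterexample.

The constants in Sections 3.3 and 3.4 can be checked by hand at $k=3$, where $\delta=1/8$ and $w_i=1/16$. The last column lists the tests in a comparison of $w_i$ with itself.

| Type | $\sigma$ | $M$ | Initial register | Tests |
|---|---|---|---|---|
| $(2,1)$ | $3/8$ | $6$ | $5/8$ | $\frac58+\frac5{16}+\frac1{16}=1$, twice |
| $(1,2)$ | $9/16$ | $9$ | $(1,\,7/16)$ | $\frac{15}{16}+\frac1{16}=1$, twice, and $\frac12+\frac12=1$ |

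## References

[1] N. Sturma and M. Drton, *Trek-based parameter identification for linear causal models with arbitrarily structured latent variables*, arXiv:2507.18170v1 (2025).

[2] Korea Superintelligence Labs, *The trek-identification linear program is not integral on its tight face*, preprint (2026).

[3] A. Itai, *Two-commodity flow*, Journal of the ACM **25** (1978), 596–611.

[4] J. A. De Loera and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM Journal on Optimization **17** (2006), 806–821.

[5] M. Ding, R. Kyng and P. Zhang, *Two-commodity flow is equivalent to linear programming under nearly-linear time reductions*, ICALP 2022, LIPIcs **229**, 54:1–54:19; arXiv:2201.11587.

[6] H. Hirai and S. Koichi, *On duality and fractionality of multicommodity flows in directed networks*, arXiv:1006.5520 (2010).

[7] S. Debgupta, M. Skutella and P. Warode, *Cut conditions, integrality, and obstructions for directed multiflows*, arXiv:2611.12330 (2026).

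[8] S. Even, A. Itai and A. Shamir, *On the complexity of timetable and multicommodity flow problems*, SIAM Journal on Computing **5** (1976), 691–703.
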